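\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf A Short Proof of the Safety Guarantee for Policy Learning under
Multi-cutoff Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the statistical safety guarantee of
Zhang, Ben-Michael and Imai for policies learned under a regression
discontinuity (RD) design with multiple cutoffs. The proof compares the learned
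policy with nearby policies, using the fitted scores directly. It needs no oracle
estimator, no variance calculation and no form of Talagrand's inequality. It also
yields more: the welfare loss is at most $o_p(n^{-1/2}\vee\rho_n^{-1})$, where
$\rho_n^{-1}$ is the boundary estimation rate. The original theorem, its version
with explicit constants, and the accompanying oracle-gap bound all follow.
\end{abstract}

\section{Introduction}

In a sharp regression discontinuity (RD) design, a unit is treated exactly when
its score reaches a cutoff. The data therefore do not reveal what would happen if
the cutoff were moved. When several groups face different cutoffs, however, the
outcomes of one group can be used to bound the missing outcomes of another.

\citet{zbi}, henceforth ZBI, use such bounds to learn a policy by maximizing an
estimate of worst-case welfare. Their main theorem says that the learned policy
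loses at most $O_p(n^{-1/2}\vee\rho_n^{-1})$ relative to the status quo, with a
factor that depends on VC dimensions and score variances. Their proof splits the
criterion into components and rests on four lemmas. It introduces an oracle
estimator and bounds three remainder processes that separate it from the feasible
one. It also imports a Rademacher concentration theorem, the Rademacher bound for
VC classes, Haussler's packing theorem, and Lemma~2 of \citet{zaw}, which is
itself proved by chaining and Talagrand's inequality.

We replace this argument by one lemma, proved in full, and two observations.
First, the fitted scores of two policies are \emph{equal} wherever the policies
agree. Nearby policies thus have nearly the same sampling error, however good or
bad the nuisance estimates are, and an oracle estimator is unnecessary. Second,
the policy class can be covered by finitely many small cells. With probability
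tending to one, the learned policy falls in a cell on which the worst-case
welfare has its full supremum, so only comparisons within that cell matter. The
variance and complexity terms of the original bound never have to be computed,
because the bound holds without them. The lemma uses a few lines of chaining. Its
only inputs are the Sauer--Shelah lemma, symmetrization, and the bound for a
maximum of finitely many Rademacher sums.

\paragraph{Related Work.}
The model, the estimator and the guarantees proved here are due to ZBI, who build
on the safe policy learning framework of \citet{bgij}. Their analysis belongs to
the line of regret bounds developed by \citet{kt}, \citet{aw} and \citet{zaw}. We
know of no other proof of their theorem.

The principle that regret under a fixed distribution is of smaller order than
estimation error is not ours. The closest work is that of \citet{lc}, who prove
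it for policy learning over Donsker classes; see also the localization theory of
\citet{kol}. They assume that the criterion has an expansion in a weakly
convergent process, and they argue through maximizers in the $L^2$ closure of the
class. \citet{hx} and \citet{hm} obtain $o(n^{-1/2})$ rates in classification,
and \citet{ply} use a separation condition and a Donsker theorem for a maximin
policy in another model. Our cell argument is a finite form of the total
boundedness arguments of Luedtke and Chambaz and of Hanneke and Xu. It requires
no expansion or limit process. This is useful here, because the boundary
estimates, which usually dominate the error, are only assumed to converge at a
rate.

Two further ingredients are borrowed. Conditioning on the nuisance fit and
analyzing the fitted loss directly is the approach of \citet{fs}.
Lemma~\ref{lem:main} is classical in substance, and its proof uses the chaining
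and random sampling arguments of \citet{d67,d78}. Our contribution is to combine
these ideas into a short proof of the RD guarantee.

\paragraph{Organization of the paper.}
Sections~\ref{sec:setup}--\ref{sec:data} describe the design, the worst-case
welfare and the estimator. Section~\ref{sec:theory} states the guarantees and
derives those of ZBI from them, and Section~\ref{sec:conclusion} offers closing
comments. Appendix~\ref{app:proofs} contains the proofs.
Appendix~\ref{app:example}, which the proofs do not use, shows that the original
bound cannot hold uniformly over populations.

\section{Problem setup and notation}\label{sec:setup}

\subsection{The design}

Each of $n$ i.i.d.\ units has a running variable $X$ with a density and support
$\mathcal X\subset\mathbb R$, a group $G\in\{1,\dots,Q\}$ with $Q\ge2$, and
potential outcomes $Y(0),Y(1)$. Given cutoffs $\tilde c_1<\dots<\tilde c_Q$, the
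baseline policy is $\tilde\pi(x,g)=\ind(x\ge\tilde c_g)$. We observe $Z=(X,G,Y)$
with $Y=Y(\tilde\pi(X,G))$. We write $P$ for the law of $Z$ and
$Pf=\int f\,dP$, and we put
\begin{align*}
m(w,x,g)&=\E[Y(w)\mid X=x,G=g], & \tilde m(x,g)&=m(\tilde\pi(x,g),x,g),\\
d(w,x,g,g')&=m(w,x,g)-m(w,x,g'), & e_g(x)&=\Pr(G=g\mid X=x).
\end{align*}

\begin{assumption}[Group overlap and bounded outcomes]\label{ass:basic}
There are constants $\eta,\Lambda>0$ such that $e_g\ge\eta$ on
$[\tilde c_1,\tilde c_Q]$ for all $g$, and $|Y(w)|\le\Lambda$ for $w=0,1$.
\end{assumption}

\subsection{The policy class}

A policy is a measurable map $\pi(x,g)\in\{0,1\}$, and its value is
$V(\pi)=\E[Y(\pi(X,G))]$. Let
\[
s_\pi(x,g)=\ind\{\pi(x,g)\ne\tilde\pi(x,g)\}
\]
mark the assignments that it changes. The class $\Pi$ contains $\tilde\pi$, and
every $\pi\in\Pi$ has $s_\pi(x,g)=0$ for $x\notin[\tilde c_1,\tilde c_Q)$. The VC
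dimension $\nu$ of $\Pi$ is finite, as is the largest VC dimension
$\overline\nu$ of the classes $\Pi_g=\{\pi(\cdot,g):\pi\in\Pi\}$.

As in ZBI, the population, $Q$ and $\Pi$ do not change with $n$, and the
maximizers $\hat\pi$ and $\pi^*$ below exist. We also adopt the usual convention,
implicit there, that $\hat\pi$ and the suprema over policies are measurable.

\section{Worst-case welfare under partial identification}\label{sec:pop}

For groups $g\ne g'$, let $g^*=g\vee g'$ if $w=1$ and $g^*=g\wedge g'$ if $w=0$.

\begin{assumption}[Lipschitz difference restriction]\label{ass:lip}
For all $w$ and $g\ne g'$, the part of $\mathcal X$ on which both groups receive
$w$ accumulates at $\tilde c_{g^*}$, and along it
$\tilde m(x,g)-\tilde m(x,g')$ has a limit $\theta_{wgg'}$ at $\tilde c_{g^*}$.
For known constants $\lambda_{wgg'}\ge0$ and all $x$ strictly between
$\tilde c_g$ and $\tilde c_{g'}$,
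\[
|d(w,x,g,g')-\theta_{wgg'}|\le\lambda_{wgg'}|x-\tilde c_{g^*}|.
\]
\end{assumption}

Both directions of extrapolation can be written in one formula. For
$x\in[\tilde c_j,\tilde c_{j+1})$, the treatment that group $g$ does not receive
is $w=1-\tilde\pi(x,g)$. The \emph{reference group} $\bar g=j+1-w$ does receive
it. With these $w$ and $\bar g$, which are functions of $(x,g)$, the pair
$(g,\bar g)$ has $g^*=g$. Set
\[
\theta(x,g)=\theta_{wg\bar g},\qquad b(x,g)=\lambda_{wg\bar g}|x-\tilde c_g|.
\]
Any term multiplied by $s_\pi$ is read as zero outside
$[\tilde c_1,\tilde c_Q)$. Writing $\bar G$ for the reference group of $(X,G)$,
the worst-case gain of $\pi$ over the baseline is
\begin{equation}\label{eq:L}
L(\pi)=\E\big[s_\pi(X,G)\{\tilde m(X,\bar G)+\theta(X,G)-b(X,G)-Y\}\big].
\end{equation}
In particular, $L(\tilde\pi)=0$.

\begin{proposition}[Bounds on the welfare gain]\label{prop:id}
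Under Assumptions~\ref{ass:basic} and~\ref{ass:lip}, every $\pi\in\Pi$ satisfies
\[
L(\pi)\ \le\ V(\pi)-V(\tilde\pi)\ \le\ L(\pi)+2\,\E[s_\pi(X,G)\,b(X,G)].
\]
\end{proposition}

\section{Learning the policy from data}\label{sec:data}

Split the indices, independently of the data, into a fixed number $K$ of folds,
and let $k[i]$ be the fold of unit $i$. Let $\hat m^{-k}$ and
$\hat r^{-k}_{gg'}$ be estimates of $\tilde m$ and $r_{gg'}=e_g/e_{g'}$ computed
without fold $k$. Let $\hat\theta_{wgg'}$ be estimates of the boundary values,
which may use all the data, and put $\hat\theta(x,g)=\hat\theta_{wg\bar g}$.
Define the fitted score
\begin{equation}\label{eq:f}
\begin{aligned}
f^k_\pi(Z)=\sum_{g=1}^Q s_\pi(X,g)\Big[
&\ind(G=g)\{\hat m^{-k}(X,\bar g)+\theta(X,g)-b(X,g)-Y\}\\
&+\ind(G=\bar g)\,\hat r^{-k}_{g\bar g}(X)\{Y-\hat m^{-k}(X,\bar g)\}\Big].
\end{aligned}
\end{equation}
The learned policy $\hat\pi$ is any maximizer over $\Pi$ of
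\begin{equation}\label{eq:Lhat}
\hat L(\pi)=\frac1n\sum_{i=1}^n f^{k[i]}_\pi(Z_i)
+\frac1n\sum_{i=1}^n s_\pi(X_i,G_i)\,(\hat\theta-\theta)(X_i,G_i).
\end{equation}

The unknown $\theta$ cancels in \eqref{eq:Lhat}, and $\hat\pi$ is exactly the
estimator of ZBI. To see this, add $n^{-1}\sum_iY_i$, which does not depend on
$\pi$. The terms $(1-s_\pi)Y$ then form their
$\widehat{\mathcal I}_{\mathrm{iden}}$, the terms containing $\hat m^{-k}$ or
$\hat r^{-k}$ form their $\widehat\Xi_{\mathrm{DR}}$, and the terms
$s_\pi(\hat\theta-b)$ form the worst-case value of their $\widehat\Xi_2$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions for estimation}

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $X$ restricted to
$[\tilde c_1,\tilde c_Q]$.

\begin{assumption}[Clipping and product rate]\label{ass:rate}
For some constant $\underline\eta>0$, the estimates satisfy
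$|\hat m^{-k}|\le\Lambda$ and $0\le\hat r^{-k}_{gg'}\le1/\underline\eta$, and
\[
\beta_n:=\max_k\sum_{g\ne g'}\|\hat r^{-k}_{gg'}-r_{gg'}\|_2\,
\|\hat m^{-k}(\cdot,g')-\tilde m(\cdot,g')\|_2=o_p(n^{-1/2}).
\]
\end{assumption}

\begin{assumption}[Boundary estimation error]\label{ass:bd}
For some $\rho_n\to\infty$,
\[
\alpha_n:=\max_{w,\,g\ne g'}|\hat\theta_{wgg'}-\theta_{wgg'}|=O_p(\rho_n^{-1}).
\]
\end{assumption}

Assumptions~\ref{ass:basic}--\ref{ass:bd} follow from Assumptions~2--6 of ZBI and
their standing boundary condition (their Equation~(9)). ZBI also require each
nuisance estimate to be $L^2$ consistent, which we do not need.

\subsection{Performance relative to the baseline policy}

Write
\[
a_n=n^{-1/2}\vee\rho_n^{-1},\qquad R_n=\sup_{\pi\in\Pi}L(\pi)-L(\hat\pi).
\]

\begin{theorem}[Statistical safety guarantee]\label{thm:safe}
Under Assumptions~\ref{ass:basic}--\ref{ass:bd},
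\[
V(\tilde\pi)-V(\hat\pi)\ \le\ R_n\ =\ o_p(a_n).
\]
\end{theorem}

This contains both forms of Theorem~1 of ZBI. The form in their main text is
\begin{equation}\label{eq:short}
V(\tilde\pi)-V(\hat\pi)\le O_p\bigg(
\frac{\Lambda\sqrt{1+\nu}+Q\sqrt{1+\overline\nu}\sqrt{\max_gV^*_{g,\Pi}}}{\sqrt n}
\vee\rho_n^{-1}\bigg),
\end{equation}
where $V^*_{g,\Pi}$ is the largest second moment of the difference between the
oracle doubly robust scores of two policies for group $g$. The rate in
\eqref{eq:short} is at least $(\Lambda\wedge1)a_n$, so \eqref{eq:short} follows,
with an arbitrarily small implicit constant.

The full form, in their Appendix~D.3, states that for all $\delta,h_1,h_2>0$
there are $C_0$ and $N$ such that, for $n\ge N$ and with probability at least
$1-4\delta$,
\begin{equation}\label{eq:full}
\begin{aligned}
V(\tilde\pi)-V(\hat\pi)\le{}&
\frac{4\Lambda}{\sqrt n}\Big(1+\tfrac32u_1\sqrt\nu+\sqrt{2\log(1/\delta)}\Big)
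+\sum_{g=1}^QA_{g,\Pi}(\delta)\sqrt{\frac{V^*_{g,\Pi}}n}\\
&+\frac{h_1+h_2}{\sqrt n}+\frac{C_0}{\rho_n}.
\end{aligned}
\end{equation}
Here $u_1>0$ is universal,
$A_{g,\Pi}(\delta)=54.4\sqrt2\,\kappa(\Pi_g)+435.2+\sqrt{2\log(2Q/\delta)}$, and
$\kappa(\Pi_g)$ is an entropy integral bounded in terms of $\overline\nu$. The
claim is empty unless $\delta<1/4$. In that case the first line on the right is
nonnegative and the second is at least $(h_1\wedge C_0)a_n$. Hence
Theorem~\ref{thm:safe} gives \eqref{eq:full} for every $C_0>0$, even with the
first line deleted.

\begin{remark}[Dependence on the population]\label{rem:uniform}
The threshold $N$ depends on the population. This cannot be avoided:
Appendix~\ref{app:example} shows that \eqref{eq:full} is false if $C_0$ and $N$
must serve all populations at once. For a statement valid at every $n$, the first
step of our proof gives, with probability at least $1-\delta$,
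\[
V(\tilde\pi)-V(\hat\pi)\le\alpha_n+2\beta_n+\frac{C}{\delta\sqrt n},
\]
where $C$ depends only on $K,Q,\overline\nu,\Lambda,\underline\eta$, the cutoffs
and the Lipschitz constants.
\end{remark}

\subsection{Performance relative to the oracle policy}

Let $\pi^*$ maximize $V$ over $\Pi$, and let
$U(x)=\max_{w,\,g\ne g'}\lambda_{wgg'}|x-\tilde c_{g^*}|$.

\begin{theorem}[Optimality gap]\label{thm:gap}
Under Assumptions~\ref{ass:basic}--\ref{ass:bd}, with probability tending to one,
\[
V(\pi^*)-V(\hat\pi)\ \le\ R_n+\frac2n\sum_{i=1}^nU(X_i).
\]
\end{theorem}

Theorem~2 of ZBI bounds the same gap by this sample average plus the right side
of \eqref{eq:short} or \eqref{eq:full}. Since $R_n=o_p(a_n)$, both forms follow
as before.

\section{Concluding remarks}\label{sec:conclusion}

The safety guarantee rests on four properties of the criterion. Its target is a
lower bound on the welfare gain, its cross-fitted scores are bounded, their bias
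is small, and the contribution of a unit depends on the policy only through the
assignments at that unit's running variable. The VC condition does the rest.

As in ZBI, the Lipschitz constants are taken as given and the policy class is
fixed. The proof gives no rate for $R_n/a_n$, because it uses a gap between cells
that depends on the population. It would be of interest to quantify that gap
under a margin condition.

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}
\Large Supplementary Appendix
\end{center}

\section{Proofs and Derivations}\label{app:proofs}

We use three elementary facts \citep[see, e.g.,][Chapters 2 and 4]{wai}. Below,
$Z_1,\dots,Z_q$ are i.i.d.\ with law $P$, and $\sigma_1,\dots,\sigma_q$ are
uniform signs, independent of each other and of the $Z_i$.
\begin{enumerate}
\item[(F1)] A binary class of VC dimension at most $v$ produces at most $(q+1)^v$
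vectors of values on any $q$ points.
\item[(F2)] For a uniformly bounded class,
$\E\sup_f|\sum_i\{f(Z_i)-Pf\}|\le2\,\E\sup_f|\sum_i\sigma_if(Z_i)|$.
\item[(F3)] If $T\subset\mathbb R^q$ is finite and its elements have Euclidean
norm at most $r$, then
$\E\max_{y\in T}|\sum_i\sigma_iy_i|\le r\sqrt{2\log(2|T|)}$.
\end{enumerate}

\subsection{A definition and a lemma}

\begin{definition}[Order of a class]
A class $\F$ of real- or vector-valued functions has \emph{order} $v\ge1$ if, for
every $q$, it produces at most $(q+1)^v$ tuples of values on any $q$ points.
\end{definition}

Constants $C_v$ depend only on $v$ and may change from line to line.

\begin{lemma}[Nets and fluctuations]\label{lem:main}
Let $\F$ have order $v$ and let $0<t\le1$.
\begin{enumerate}
\item[(a)] For every probability measure $\mu$, there is a $t$-net in $\F$ for
the pseudometric $\mu(f\ne f')$ with at most $(4v/t)^{2v}$ elements.
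\item[(b)] Suppose that every $f\in\F$ takes values in $[-1,1]$ and satisfies
$P(f\ne0)\le t$. Put
\[
H=\sup_{f\in\F}\frac1q\sum_{i=1}^q\ind\{f(Z_i)\ne0\},\qquad
S=\sup_{f\in\F}\Big|\sum_{i=1}^q\{f(Z_i)-Pf\}\Big|.
\]
Then $\E H\le t+C_vq^{-1/2}$ and $\E S\le C_v\sqrt q\,(t+q^{-1/2})^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $M\ge2$ members of $\F$ at pairwise distances greater than $t$, and draw
$q=\lceil2t^{-1}\log M\rceil$ independent points from $\mu$. The probability that
some pair agrees at all these points is at most $\binom M2e^{-tq}<1$. Hence
$M\le(q+1)^v$. For $y=M^{1/v}$ this gives
$y\le2+2(v/t)\log y\le4(v/t)\sqrt y$, so $M\le(4v/t)^{2v}$. A maximal separated
family is the required net.

(b) Condition on the sample and let $\mu$ be its empirical measure. For each
$j\ge1$ fix a $4^{-j}$-net from (a), and let $f_j$ be an element of it closest to
$f$. Put $f_0=0$. Once $4^{-j}<1/q$ we have $f_j=f$ on the sample, so
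$f=\sum_{j\ge1}(f_j-f_{j-1})$ there. As $f$ varies, there are at most
$(4^{j+1}v)^{4v}$ differences $f_j-f_{j-1}$. Each is bounded by $2$ and is
nonzero on a set of $\mu$-measure at most
\[
\min(2H,\ 5\cdot4^{-j})\le\sqrt{10H}\,2^{-j}.
\]
Its vector of sample values therefore has norm at most
$4\sqrt q\,H^{1/4}2^{-j/2}$. By (F2), (F3) and Jensen's inequality,
\begin{equation}\label{eq:chain}
\E S\le C_v\sqrt q\;\E[H^{1/4}]\sum_{j\ge1}\sqrt j\,2^{-j/2}
\le C_v\sqrt q\,(\E H)^{1/4}.
\end{equation}
The indicators $\ind(f\ne0)$ also form a class of order $v$. Applying
\eqref{eq:chain} to them, with the trivial bound $H\le1$ on the right, gives
$\E H\le t+C_vq^{-1/2}$. Substituting this into \eqref{eq:chain} proves the bound
on $\E S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}

\begin{proof}
Let $w=1-\tilde\pi(X,G)$. The reference group receives $w$, so
$m(w,X,G)=\tilde m(X,\bar G)+d(w,X,G,\bar G)$. Since
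$V(\pi)-V(\tilde\pi)=\E[s_\pi(X,G)\{m(w,X,G)-Y\}]$, subtracting \eqref{eq:L}
gives
\[
V(\pi)-V(\tilde\pi)-L(\pi)
=\E\big[s_\pi(X,G)\{d(w,X,G,\bar G)-\theta(X,G)+b(X,G)\}\big].
\]
On the event $s_\pi(X,G)=1$, the point $X$ almost surely lies strictly between
$\tilde c_G$ and $\tilde c_{\bar G}$. By Assumption~\ref{ass:lip}, the term in
braces then lies in $[0,2b(X,G)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
Proposition~\ref{prop:id} and $L(\tilde\pi)=0$ give
$V(\tilde\pi)-V(\hat\pi)\le-L(\hat\pi)\le R_n$. It remains to show that
$R_n=o_p(a_n)$.

View a policy as the function $x\mapsto\pi(x,\cdot)\in\{0,1\}^Q$. By (F1), $\Pi$
has order $v=Q(\overline\nu\vee1)$. Define
\[
D(\pi,\pi')=P\{\pi(X,\cdot)\ne\pi'(X,\cdot)\},\qquad
\omega_n(t)=\sup_{D(\pi,\pi')\le t}\big|(\hat L-L)(\pi)-(\hat L-L)(\pi')\big|.
\]
Because $\hat\pi$ maximizes $\hat L$,
\begin{equation}\label{eq:basic}
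L(\pi)-L(\hat\pi)\le\omega_n(t)\quad\text{for all $\pi\in\Pi$ with }
D(\pi,\hat\pi)\le t.
\end{equation}

\emph{Step 1: nearby policies have nearly the same error.}
Fix the data outside fold $k$. Integrating \eqref{eq:f} first over $(G,Y)$ given
$X$, and using $e_g=e_{\bar g}r_{g\bar g}$, we find
\[
Pf^k_\pi-L(\pi)=\sum_{g=1}^QP\Big[s_\pi(X,g)\,e_{\bar g}(X)\,
(\hat r^{-k}_{g\bar g}-r_{g\bar g})(X)\,(\tilde m-\hat m^{-k})(X,\bar g)\Big].
\]
By the Cauchy--Schwarz inequality this is at most $\beta_n$ in absolute value. So
\eqref{eq:Lhat} gives
\begin{equation}\label{eq:mod}
\omega_n(t)\le2\beta_n+\alpha_nH_n(t)+S_n(t),
\end{equation}
where, with suprema over pairs satisfying $D(\pi,\pi')\le t$,
\begin{align*}
H_n(t)&=\sup\frac1n\sum_{i=1}^n\ind\{\pi(X_i,\cdot)\ne\pi'(X_i,\cdot)\},\\
S_n(t)&=\frac1n\sum_{k=1}^K\sup\Big|\sum_{i:\,k[i]=k}
\big\{(f^k_\pi-f^k_{\pi'})(Z_i)-P(f^k_\pi-f^k_{\pi'})\big\}\Big|.
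\end{align*}

Since $|\theta|\le2\Lambda$, the scores are bounded by
$B=4\Lambda+(\tilde c_Q-\tilde c_1)\max\lambda_{wgg'}+2Q\Lambda/\underline\eta$.
Moreover, $f^k_\pi(Z)$ depends on $\pi$ only through $\pi(X,\cdot)$. Given the
data outside fold $k$, the functions $(f^k_\pi-f^k_{\pi'})/(2B)$ with
$D(\pi,\pi')\le t$ therefore form a fixed class of order $2v$. They take values
in $[-1,1]$, and each is nonzero with probability at most $t$. The same is true
of the indicators in $H_n(t)$. Apply Lemma~\ref{lem:main}(b) to the indicators on
the full sample, and to the score differences on each fold. Its bound on $\E S$
increases with $q$, so
\begin{equation}\label{eq:means}
\E H_n(t)\le t+Cn^{-1/2},\qquad \E S_n(t)\le Cn^{-1/2}(t+n^{-1/2})^{1/4},
\end{equation}
where $C$ depends only on $K$, $B$ and $v$.

Taking $t=1$ in \eqref{eq:basic}--\eqref{eq:means} shows that
\begin{equation}\label{eq:global}
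R_n\le\omega_n(1)\le2\beta_n+\alpha_n+S_n(1)=O_p(a_n).
\end{equation}
This already gives the rate in \eqref{eq:short} and, by Markov's inequality, the
bound in Remark~\ref{rem:uniform}.

\emph{Step 2: only nearby policies matter.}
Fix $t\in(0,1]$. By Lemma~\ref{lem:main}(a) with radius $t/2$, the class $\Pi$ is
a union of finitely many nonempty, nonrandom cells of $D$-diameter at most $t$.
Call $\sup_\Pi L-\sup_{\mathcal C}L$ the \emph{deficit} of a cell $\mathcal C$.
Let $\gamma>0$ be the smallest positive deficit, with $\gamma=\infty$ if there is
none.

A cell containing $\hat\pi$ has deficit at most $R_n$. If $R_n<\gamma$, that
deficit must be zero, and taking the supremum of \eqref{eq:basic} over the cell
gives $R_n\le\omega_n(t)$. By \eqref{eq:global}, $\Pr(R_n<\gamma)\to1$. Hence,
for any $\varepsilon>0$, inequality \eqref{eq:mod} and $\beta_n=o_p(a_n)$ give
\[
\Pr(R_n>3\varepsilon a_n)\le\Pr(\alpha_n>t^{-1/2}a_n)
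+\Pr\{H_n(t)>\varepsilon t^{1/2}\}+\Pr\{S_n(t)>\varepsilon a_n\}+o(1).
\]
By \eqref{eq:means} and Markov's inequality,
\[
\limsup_{n\to\infty}\Pr(R_n>3\varepsilon a_n)\le
\limsup_{n\to\infty}\Pr(\rho_n\alpha_n>t^{-1/2})
+\frac{t^{1/2}+Ct^{1/4}}{\varepsilon}.
\]
The left side does not depend on $t$. By Assumption~\ref{ass:bd}, the right side
tends to zero as $t\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $u=\E[U(X)\ind(\tilde c_1\le X<\tilde c_Q)]$, which is finite. Since
$b(x,g)\le U(x)$, Proposition~\ref{prop:id} applied to $\pi^*$ and $\hat\pi$
gives
\[
V(\pi^*)-V(\hat\pi)\le L(\pi^*)+2u-L(\hat\pi)\le R_n+2u.
\]
If all the Lipschitz constants vanish, then $u=0$ and we are done. Otherwise
$U(X)>0$ almost surely. Assumption~\ref{ass:lip} with $w=0$ and $(g,g')=(1,2)$
places support points below $\tilde c_1$, so $\Pr(X<\tilde c_1)>0$ and
$u<\E U(X)\le\infty$. By the law of large numbers, $u\le n^{-1}\sum_iU(X_i)$ with
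probability tending to one.
\end{proof}

\section{Why the Population Must Be Fixed}\label{app:example}

This section justifies the claim in Remark~\ref{rem:uniform}. Fix $J\ge2$ and
take two groups with cutoffs $0$ and $1$. Let $X$ be uniform on $[-1,2]$, let
$\Pr(G=1)=1/J$, let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have mean
$\mu_n=-J\sqrt{3(\log J)/n}$ for large $n$, all independently. Then $d=0$. Take
zero Lipschitz constants, exact nuisance and boundary estimates, and $\rho_n=n$.
Let $\Pi=\{\tilde\pi,\pi_1,\dots,\pi_J\}$, where $\pi_j$ differs from $\tilde\pi$
only by treating group $2$ on $I_j=[(j-1)/J,j/J)$. Thus
$\Lambda=\nu=\overline\nu=1$.

The score of $\pi_j$ is
\[
\ind(X\in I_j)\big\{\ind(G=2)\mu_n+\ind(G=1)(J-1)(Y-\mu_n)\big\}.
\]
With $\tau^2=(1-1/J)^2/3$, its mean is
$V(\pi_j)-V(\tilde\pi)=-\tau\sqrt{(\log J)/n}$ and its second moment tends to
$\tau^2$. The $J$ scores are bounded and have disjoint supports. By the central
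limit theorem, the variables $\sqrt n\,\hat L(\pi_j)/\tau$ converge jointly to
$\xi_j-\sqrt{\log J}$, with $\xi_j$ independent standard normal. So $\hat\pi$
loses $\tau\sqrt{(\log J)/n}$ with limiting probability
$\Pr(\max_j\xi_j>\sqrt{\log J})$, which tends to one as $J\to\infty$.

On the other hand, $V^*_{1,\Pi}=0$ and $V^*_{2,\Pi}\to2\tau^2<1$. For
$\delta=1/8$, $h_1=h_2=1$ and any fixed $C_0$, the right side of \eqref{eq:full}
is eventually at most $C'/\sqrt n$, with $C'$ independent of $J$. For a large
fixed $J$, statement \eqref{eq:full} therefore fails along this sequence of
populations for all large $n$, although $\Pi$, $\Lambda$ and $\eta$ are fixed.

The same example with $\mu_n=0$ is a single population under which
$\sqrt n\max_j(\hat L-L)(\pi_j)$ converges in law to $\tau\max_j\xi_j$. This is
of order $\sqrt{\log J}$, whereas the uniform deviation bound in Lemma~D.3 of ZBI
would bound it, with probability at least $1-\delta$, by a constant independent
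of $J$. That lemma thus needs an additional factor for general VC classes. The
proofs above do not use it, so both theorems of ZBI hold as stated for each fixed
population.

\end{document}
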